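# RIGIDITY OF BISIMULATION FOR MARKOV DECISION PROCESSES WITH AN INVERTIBLE ANALYTIC DRIFT AND GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation metrics for continuous Markov decision processes [Ferns, Panangaden and Precup, SIAM J. Comput., (2011)] bound the error of replacing a model by a smaller one, but do not say when a much smaller model exists. We study this question for continuous drifts and rewards on $\mathbb R^d$ or a flat torus, with finitely many actions and additive isotropic Gaussian noise. We assume that one drift is a real-analytic diffeomorphism, and that one reward is nonconstant and, on $\mathbb R^d$, has a limit at infinity. We prove that, however nonlinear the drifts are, the bisimilarity classes are pairwise equidistant, are respected by the noiseless dynamics, and do not depend on the positive noise level. On a torus they are exactly the orbits of a group of rigid motions. If the drifts and rewards are also locally Lipschitz, covering a ball at bisimulation distance $\epsilon$ takes $\Theta(\epsilon^{-k})$ cells, where $k$ is the codimension of a typical class. On a torus this is also the size of an optimal finite model, and $k<d$ only if the task ignores a linear subspace of the state variables.

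**Key words.** bisimulation, metrics, Markov decision process, state aggregation, Gaussian noise, symmetry

**AMS subject classifications.** 90C40, 93E20, 60J05, 53C12

## 1. Introduction.

A Markov decision process (MDP) with a continuous state space is usually solved by passing to a smaller model. Bisimulation [9, 3] specifies which states can be merged without loss. Ferns, Panangaden and Precup [2] made the notion quantitative on continuous spaces. They constructed a continuous pseudometric whose kernel is bisimilarity, and showed that it controls the error of state aggregation. The purpose of this theory is to find models much smaller than a uniform grid, which has about $\epsilon^{-d}$ cells in dimension $d$. We ask when such models exist, and what they can look like.

We consider the standard model of continuous stochastic control,
$$x_{t+1}=f_{a_t}(x_t)+\sigma\xi_t,$$
with nonlinear drifts $f_a$ and independent standard Gaussian vectors $\xi_t$. One source of bisimulations is familiar. If a group of rigid motions preserves the rewards, and the drifts map its orbits into orbits, then each orbit can be collapsed.

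One might expect many other sources. Without noise, a nonlinear change of coordinates turns a bisimulation into another with distorted classes. With noise, the definition constrains only the *composition* of the drift with a single Gaussian step. The noise could transform one curved partition into a second, which the drift then identifies with the first.

We show that such a cancellation is impossible. Our results concern $\mathbb R^d$ and flat tori. They assume that one drift is a real-analytic diffeomorphism, as is the time-one map of any complete analytic vector field, and that one reward is nonconstant and has a limit at infinity. The other drifts, and all rewards, need only be continuous. Our contributions are the following.

(i) Bisimilarity is respected by the drift and by the noise separately. Its classes are equidistant and independent of $\sigma>0$. On a torus, it is the orbit relation of a group of rigid motions (Theorem 3.1).

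(ii) The main tool is a theorem about one Gaussian step. Let $u$ be an analytic statistic of rank $k$ with one coordinate vanishing at infinity. Then the law of $u(x+\xi)$ depends on at least $k$ parameters of $x$, and equality forces the regular level sets of $u$ to have equidistant components (Theorem 4.1 and Lemma 5.1).

(iii) For locally Lipschitz drifts and rewards, we determine the order of growth of the covering numbers of the bisimulation metric. As $\epsilon\to0$, no aggregation improves on a grid by more than a constant factor unless the task respects an equidistant partition with typical members of positive dimension (Theorem 7.1).

Section 2 fixes notation, and §3 states the main theorem. In §4 we analyze one Gaussian step. We use the result in §5 to find the connected components of typical classes, and in §6 we determine how the components fit together. Section 7 treats finite approximations. Section 8 discusses related work and open questions.

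## 2. Background.

### 2.1. Gaussian Markov Decision Processes.

Throughout, $S=\mathbb R^d/\Lambda$, where $\Lambda$ is either $\{0\}$ or a lattice of full rank. In the second case $S$ is a flat torus, and conditions "at infinity" are vacuous. We identify functions on $S$ with $\Lambda$-periodic functions, and write $\operatorname{dist}$ for the flat distance.

**Definition 2.1.** *A* Gaussian MDP *on $S$ consists of a finite action set $A$, continuous rewards $r_a:S\to[0,1]$, continuous drifts $f_a:S\to S$, and a noise level $\sigma>0$. The transition law $P^a_x$ is the law of $f_a(x)+\sigma\xi$, where $\xi$ is standard Gaussian.*

Any fixed positive definite covariance reduces to this case by a change of inner product. Put $H_sg(x)=\mathbb E\,g(x+\sqrt s\,\xi)$ and $H=H_1$. In proofs we rescale so that $\sigma=1$; then $P^a_x(g)=Hg(f_a(x))$. The operator $H$ is injective on bounded continuous functions, and $H_sg(x)$ is analytic in $x$ and in $s>0$.

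### 2.2. Bisimulation Metrics.

*Bisimilarity*, written $\sim$, is the largest equivalence relation under which related states have, for each action, the same reward and the same probability of entering each Borel union of classes. Fix $c\in(0,1)$. For a bounded continuous pseudometric $h$, let $T_K(h)(P,Q)$ be the supremum of $P(g)-Q(g)$ over functions $g$ that are 1-Lipschitz for $h$. Define
$$F(h)(x,x')=\max_a\big((1-c)|r_a(x)-r_a(x')|+c\,T_K(h)(P^a_x,P^a_{x'})\big).$$

**Theorem 2.2** ([2, Theorems 3.12, 3.19, 3.21 and the proof of Lemma 3.14]).

1. *The iterates $F^n(0)$ are continuous and converge uniformly to a fixed point $\rho\le1$ of $F$. The kernel of $\rho$ is $\sim$.*
2. *On the disjoint union with a finite MDP, the same construction gives a pseudometric extending $\rho$.*
3. *Given a finite Borel partition of $S$ into cells of $\rho$-diameter at most $\delta$, there is a finite MDP on the cells such that every state is within $\delta/(1-c)$ of its cell.*

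Induction on $n$ in part 1 gives a useful criterion.

**Corollary 2.3.** *Let $R$ be an equivalence relation. Suppose that $xRx'$ implies $r_a(x)=r_a(x')$ and $P^a_x(g)=P^a_{x'}(g)$ for all $a$ and all bounded continuous $R$-invariant $g$. Then $R$ is contained in $\sim$.*

Let $\mathcal A$ be the algebra of bounded continuous functions that are constant on bisimilarity classes. It separates classes, since it contains each $\rho(\cdot,x)$. Write $x\approx x'$ if $Hg(x)=Hg(x')$ for all $g\in\mathcal A$. Then
$$x\sim x'\ \Longrightarrow\ f_a(x)\approx f_a(x').\tag{2.1}$$
We denote the $\sim$-class of $x$ by $[x]$ and its $\approx$-class by $\langle x\rangle$. The word "class" alone refers to $\sim$.

### 2.3. A Mathematical Review.

**2.3.1. Equidistant Sets.** Nonempty compact sets $C,C'$ are *equidistant* if $\operatorname{dist}(x,C')=\operatorname{dist}(x',C)$ for all $x\in C$ and $x'\in C'$. Their Hausdorff distance is then at most $\operatorname{dist}(x,x')$ for any such pair. Consequently, a family of pairwise equidistant compact sets with dense union extends, by Hausdorff limits, to a partition of $S$ with the same property.

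**2.3.2. Analytic Maps.** "Analytic" means real-analytic. On a connected manifold, the zero set of a nonzero analytic function is null and nowhere dense. The *rank* of a family of analytic functions is the largest dimension spanned by their differentials at a point. It is attained almost everywhere. An analytic map of rank $k$ into $\mathbb R^k$ pulls null sets back to null sets.

**Definition 2.4.** *A map $u:S\to\mathbb R^k$, $k\ge1$, is* admissible *if it is analytic, has rank $k$, and $u_1\to0$ at infinity. A* good value *is a regular value $t$ with $t_1\ne0$. A* regular leaf *is a connected component of the fibre over a good value.*

The good values form an open set of full measure. Over this set $u$ is a proper submersion, and hence locally trivial. So regular leaves are compact manifolds of dimension $d-k$, and they fill an open set of full measure. The coarea formula gives measures $\mu_t$ on the good fibres, with smooth positive densities, such that $dy=d\mu_t(y)\,dt$. We write $G=Du\,Du^{\mathsf T}$ for the Gram matrix of $u$.

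**2.3.3. The Gaussian Kernel.** Let $\Lambda^*=\{m\in\mathbb R^d:m\cdot\Lambda\subset2\pi\mathbb Z\}$. This is the dual group of $S$, and $\mathbb R^d/\Lambda^*$ is compact. The kernel of $H$ is the entire function
$$\vartheta(z)=(2\pi)^{-d/2}\sum_{p\in\Lambda}e^{-(z+p)\cdot(z+p)/2}.$$
It is positive on $\mathbb R^d$ and, by Poisson summation, on $\mathrm i\mathbb R^d$. It satisfies
$$\vartheta(z+\mathrm im)=e^{|m|^2/2-\mathrm im\cdot z}\,\vartheta(z)\qquad(m\in\Lambda^*).\tag{2.2}$$
Thus $e_p(z)=\vartheta(z-p)/\vartheta(z)$ satisfies
$$e_p(z+\mathrm im)=e^{\mathrm im\cdot p}e_p(z).\tag{2.3}$$
Put $H\mu_t(z)=\int\vartheta(z-y)\,d\mu_t(y)$. As $h$ runs through a compactly supported approximate identity at a good value $t$, the functions $H(h\circ u)$ converge to $H\mu_t$ locally uniformly on $\mathbb C^d$.

## 3. Bisimilarity for Gaussian MDPs.

**Theorem 3.1.** *Consider a Gaussian MDP on $\mathbb R^d$ or a flat torus. Suppose that*

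- *(A1) some drift, denoted $f$, is an analytic diffeomorphism of $S$;*
- *(A2) some reward is nonconstant and has a limit at infinity.*

*Then:*

1. *The bisimilarity classes are compact and pairwise equidistant. There is a $k\in\{1,\dots,d\}$ such that the class of almost every state is an analytic submanifold of codimension $k$.*
2. *Every drift maps classes into classes, and $H_s\mathcal A\subset\mathcal A$ for every $s>0$.*
3. *Bisimilarity is the same for every noise level $\sigma>0$.*
4. *If $S$ is a torus, the classes are the images in $S$ of the orbits of a group of isometries of $\mathbb R^d$ containing $\Lambda$.*

By part 2 and Corollary 2.3, bisimilarity is the largest equivalence relation respected separately by the rewards, the drifts and the noise.

Both the noise and some nondegeneracy of the drift are needed. With one action, if $\sigma=0$ and the drift is the identity, or if $\sigma>0$ and the drift is constant, the classes are the level sets of an arbitrary reward.

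Part 4 fails on $\mathbb R^d$. Let $\pi:\mathbb R^{16}\to\mathbb R^9$ be the quadratic octonionic Hopf map. It satisfies $|\pi|=|x|^2$, $\Delta\pi=0$ and $D\pi\,D\pi^{\mathsf T}=4|x|^2I$. Take ten actions with identity drifts, and rewards $e^{-|x|^2}$ and $\frac12(1+\pi_i/(1+|x|^4))$. The rewards determine $\pi$. The Laplacian preserves analytic functions of $(\pi,|x|^2)$, so the spherical-mean argument of Lemma 5.1 shows that $H$ preserves functions of $\pi$. The classes are therefore the fibres of $\pi$, which are not the orbits of any group of isometries [14].

The next three sections prove Theorem 3.1.

## 4. Rigidity of One Gaussian Step.

**Theorem 4.1.** *Let $u:S\to\mathbb R^k$ be admissible, and let $\ell$ be the rank of the family $\{H(h\circ u):h\in C_c(\mathbb R^k)\}$. Then $\ell\ge k$. If $\ell=k$, then $G$ is constant on every regular leaf. If $\ell=k$ and $S$ is a torus, then $u$ is invariant under translation by a subtorus of dimension $d-k$.*

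The rank condition extends to complex arguments. Far out in an imaginary direction $\eta$, the Gaussian detects only the points at which $\eta$ is normal to a fibre. We show that these points move in an affine subspace of dimension at most $\ell$.

*Proof.* The group $T=\{p\in S:u(\cdot+p)=u\}$ is compact, so it is trivial when $S=\mathbb R^d$. On a torus, passing to the flat torus $S/T$ preserves standard Gaussian noise, both ranks, and $G$. We may therefore assume $T=0$. The last assertion then says that $k=d$.

*Step 1: Nondegenerate normals.* The pairs $(y,\eta)$ with $\eta$ normal at $y$ to a given good fibre form a $d$-dimensional manifold. Its *Gauss map* $(y,\eta)\mapsto\eta$ has rank $d$ exactly where $y$ is a nondegenerate critical point of the locally defined function $\eta\cdot y$ on the fibre. We claim that this happens for some fibre.

Suppose not. For almost every point $y$ of any regular leaf, the Gauss map has constant rank less than $d$ near some $(y,\eta)$. Any two tangent vectors to the normal bundle satisfy $\delta y\cdot\delta\eta'=\delta y'\cdot\delta\eta$. By counting dimensions, the tangent space to a local fibre of the Gauss map is the orthogonal complement of the tangent space to its local image at $\eta$. This space is constant along the fibre, so the fibre contains a line segment through $y$.

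By analyticity, $u$ is constant on the whole line. This is impossible in $\mathbb R^d$. On a torus, it makes $u$ constant on a coset $y+T'$ of a nontrivial subtorus. There are countably many subtori, so one $T'$ works for a set of $y$ of positive measure, and hence for all $y$. This contradicts $T=0$.

By Sard's theorem, some Gauss map has a nonzero regular value in its image. The implicit function theorem and properness now give balls $B\subset\mathbb R^k$ and $B'\subset\mathbb R^d\setminus\{0\}$, and analytic maps
$$y_1,\dots,y_n:B\times B'\to\mathbb R^d\qquad(n\ge1),$$
whose values list, modulo $\Lambda$, all points of $u^{-1}(t)$ at which $\eta$ is normal. These critical points are nondegenerate and depend only on $t$ and the direction of $\eta$. The pairs $(y_j(t,\eta),\eta)$ fill an open subset of the $(d+k)$-dimensional manifold of all normal pairs. In particular, each $y_j$ has open image.

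*Step 2: Stationary phase.* The functions $H\mu_t$ have rank at most $\ell$ on $\mathbb C^d$. For $M\in\Lambda^*$, (2.2) gives
$$H\mu_t(z+\mathrm iM)=e^{|M|^2/2-\mathrm iM\cdot z}I_t(z),\qquad I_t(z)=\int e^{\mathrm iM\cdot y}\vartheta(z-y)\,d\mu_t(y).$$
Identify vectors with constant 1-forms, and define the multilinear expression
$$W(F_0,\dots,F_\ell)=\sum_i(-1)^iF_i\bigwedge_{i'\ne i}dF_{i'}=F_0^{\ell+1}\bigwedge_{i=1}^{\ell}d(F_i/F_0).$$
For $t_0,\dots,t_\ell\in B$, the rank condition says that $\bigwedge_i(dI_{t_i}-\mathrm iI_{t_i}M)=0$. Equivalently,
$$\mathrm iM\wedge W(I_{t_0},\dots,I_{t_\ell})=dI_{t_0}\wedge\dots\wedge dI_{t_\ell}.\tag{4.1}$$

Fix $\eta\in B'$, and let $M\to\infty$ in $\Lambda^*$ with $M/|M|\to\eta/|\eta|$. Put $\tau_j(t,M)=M\cdot y_j(t,M)$. The stationary phase formula [6, §7.7] gives
$$|M|^{(d-k)/2}I_t(z)=\sum_j a_j(t,\eta)\,e^{\mathrm i\tau_j(t,M)}\,\vartheta(z-y_j(t,\eta))+o(1),$$
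with $a_j\neq0$. The convergence is locally uniform in $z$, so it extends to derivatives. Pass to a subsequence along which all $e^{\mathrm i\tau_j(t_i,M)}$ converge.

Since $\nabla_M\tau_j=y_j$, replacing $M$ by $M+m$ for a fixed $m\in\Lambda^*$ multiplies these limits by $e^{\mathrm im\cdot y_j(t_i,\eta)}$. After normalization, the right side of (4.1) is of lower order by a factor $|M|$. In the limit we obtain, for every $m\in\Lambda^*$,
$$\sum_{J=(j_0,\dots,j_\ell)}c_J\,e^{\mathrm im\cdot s_J}\ \eta\wedge W\big(\vartheta(\cdot-y_{j_0}(t_0,\eta)),\dots,\vartheta(\cdot-y_{j_\ell}(t_\ell,\eta))\big)=0.\tag{4.2}$$
Here $s_J=\sum_iy_{j_i}(t_i,\eta)$, and the nonzero numbers $c_J$ do not depend on $m$.

*Step 3: Isolating one term.* The derivatives $Dy_1,\dots,Dy_n$ are distinct as functions on $B\times B'$. Indeed, if $y_{j'}=y_j+p$, then $u(\cdot+p)=u$ on an open set, hence everywhere, and so $p=0$ in $S$. Choose $j$ such that $Dy_j$ is an extreme point of their convex hull, and let $J_0=(j,\dots,j)$.

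For $J\ne J_0$, the function $s_J-s_{J_0}$ is nonconstant. Otherwise, setting all $t_i$ equal and differentiating would express $Dy_j$ as a nontrivial average. So for almost every $(t_0,\dots,t_\ell,\eta)$, the point $s_{J_0}\in S$ differs from every other $s_J$.

Distinct points of $S$ give linearly independent characters of $\Lambda^*$. Hence the term $J_0$ in (4.2) vanishes. By continuity,
$$\eta\wedge W\big(\vartheta(\cdot-p_0),\dots,\vartheta(\cdot-p_\ell)\big)=0,\qquad p_i=y_j(t_i,\eta),\tag{4.3}$$
for all $t_i\in B$ and $\eta\in B'$.

*Step 4: Averaging.* Put $q_i=p_i-p_0$. After a translation, (4.3) reads $\eta\wedge de_{q_1}\wedge\dots\wedge de_{q_\ell}=0$. By (2.3), the function $w\mapsto e^{-\mathrm iw\cdot q}e_q(\mathrm iw)$ on $\mathbb R^d$ is $\Lambda^*$-periodic. It tends uniformly to 1 as $q\to0$, so for small $q$ it has a smooth periodic logarithm $\beta_q$. After shrinking $B$ and $B'$, we get
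$$\eta\wedge(\mathrm iq_1+d\beta_{q_1})\wedge\dots\wedge(\mathrm iq_\ell+d\beta_{q_\ell})=0.$$
Each term containing some $d\beta_{q_i}$ is the differential of a periodic form, so its coefficients have mean zero over $\mathbb R^d/\Lambda^*$. Therefore $\eta\wedge q_1\wedge\dots\wedge q_\ell=0$.

Thus $\eta$ and the differences $y_j(t,\eta)-y_j(t_0,\eta)$, $t\in B$, span a space of dimension at most $\ell$. The map $t\mapsto y_j(t,\eta)$ is an immersion, since $u(y_j(t,\eta))=t$. This proves $\ell\ge k$.

*Step 5: Equality.* If $\ell=k$, the image of this immersion is open in an affine $k$-plane parallel to $\eta$. So, for an open set of normal pairs $(y,\eta)$, the vector $\eta$ is still normal to the fibre at $y+s\eta$ for small $s$.

Write $\eta=\nabla(\lambda\cdot u)(y)$, and let $X$ be a vector field tangent to the fibres. Differentiating $\eta\cdot X(y+s\eta)=0$ gives $\eta\cdot D_\eta X=0$. Differentiating $\nabla(\lambda\cdot u)\cdot X=0$ along $\eta$ then gives $\operatorname{Hess}(\lambda\cdot u)(\eta,X)=0$, that is, $X(\lambda^{\mathsf T}G\lambda)=0$. Hence
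$$d(\lambda^{\mathsf T}G\lambda)\wedge du_1\wedge\dots\wedge du_k=0$$
for an open set of $(y,\lambda)$, and by analyticity everywhere. So $G$ is constant on regular leaves.

Finally, $\eta\wedge du_1\wedge\dots\wedge du_k$ vanishes along the whole line $y+\mathbb R\eta$. On a torus this line is dense for almost every $\eta\in B'$. These vectors span $\mathbb R^d$, so $k=d$. □

## 5. The Components of the Classes.

The next lemma is a form of known facts about metric foliations of space forms [4, 5]. We include a proof because we have no information yet about the singular fibres. For $\lambda\in\mathbb R^k$, put
$$E_\lambda(y)=y+Du(y)^{\mathsf T}\lambda.$$

**Lemma 5.1.** *Let $u$ be admissible, with $G$ constant on regular leaves, and let $L$ be a regular leaf.*

1. *The regular leaves extend to a partition of $S$ into compact, connected, pairwise equidistant sets, called* leaves. *The leaves are exactly the sets $E_\lambda(L)$.*
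2. *Near $L$, both $G$ and $b=\Delta u$ are functions of $u$. Thus $\Delta(h\circ u)=(\mathcal Lh)\circ u$ there, where $\mathcal L=\sum G_{\alpha\beta}\partial_\alpha\partial_\beta+b\cdot\nabla$.*
3. *If $g$ is bounded, analytic and constant on leaves, then so is $H_sg$ for every $s>0$.*

*Proof.* (1) Near $L$, the map $u$ is a Riemannian submersion onto a ball with metric $G^{-1}$. A line normal to a fibre remains normal and projects to a geodesic [5]. So for small $s$, the value $u(E_{s\lambda}(y))$ is independent of $y\in L$, and the wedge product of $Du(y)^{\mathsf T}\lambda$ with $du_1\wedge\dots\wedge du_k$ vanishes at $E_{s\lambda}(y)$. Both identities are analytic in $s$, so they hold for all $s$.

Suppose $E_\lambda(L)$ meets a regular leaf $L'$. By connectedness it lies in $L'$. Moreover, $Du(y)^{\mathsf T}\lambda=Du(E_\lambda(y))^{\mathsf T}\lambda'$, where $G|_{L'}\lambda'=\partial_su(E_{s\lambda}(y))|_{s=1}$ is independent of $y$. Thus $E_{-\lambda'}\circ E_\lambda$ is the identity on $L$. So $E_\lambda:L\to L'$ is an embedding, and therefore a diffeomorphism.

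Every point $x$ has the form $E_\lambda(y)$, with $y\in L$ nearest to $x$ and $|Du(y)^{\mathsf T}\lambda|=\operatorname{dist}(x,L)$. This length is constant as $y$ ranges over $L$. If $x\in L'$, it follows that every point of $L$ is within $\operatorname{dist}(x,L)$ of $L'$. By symmetry, $L$ and $L'$ are equidistant. Section 2.3.1 now gives the partition.

The analytic map $\chi(\lambda)=u(E_\lambda(y))$ has derivative $G$ at 0, so it has rank $k$. Hence $E_\lambda(L)$ is a regular leaf for almost every $\lambda$. By continuity it is a leaf for every $\lambda$.

(2) Let $Z$ be the null set of $\lambda$ for which $\chi(\lambda)$ is not good or $D\chi(\lambda)$ is singular. This set does not depend on $y\in L$. For $\lambda\notin Z$, the proof of (1) shows that $(y,\lambda)\mapsto E_\lambda(y)$ is a local diffeomorphism. This is the normal exponential map of $L$, so 1 is not an eigenvalue of the shape operator in the direction $Du(y)^{\mathsf T}\lambda$.

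For almost every $\lambda$, the eigenvalues therefore lie in the null set $\{0\}\cup\{1/s:s\ne0,\ s\lambda\in Z\}$. They vary continuously on the connected manifold $L$, so they are constant. By continuity this holds for all $\lambda$. Now $\Delta(h\circ u)$ is the Laplacian of $h$ in the base, minus the trace of the shape operator in the direction $\nabla(h\circ u)$. Both terms are constant on the leaves near $L$.

(3) By (2) and continuity, every $\Delta^ng$ is constant on leaves. The mean of $g$ over the sphere of radius $r$ about $x$ is analytic in $r\in\mathbb R$. Its Taylor coefficients at $r=0$ are universal multiples of the numbers $\Delta^ng(x)$. So all spherical means are constant on leaves, and $H_sg$ is an average of them. □

**Proposition 5.2.** *Assume (A1) and (A2). There are $g_1,\dots,g_k\in\mathcal A$ such that $v=(Hg_1,\dots,Hg_k)$ and $u=v\circ f$ are admissible, and the following hold.*

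1. *The map $u$ is constant on classes and satisfies the hypothesis of Lemma 5.1.*
2. *Both $[x]$ and $\langle x\rangle$ are unions of leaves of $u$, for every $x$.*
3. *On a torus, the leaves are the cosets of a subtorus of dimension $d-k$.*

*In particular, the class of almost every state is a finite union of regular leaves.*

*Proof.* Let $g_1$ be the reward in (A2), minus its limit at infinity if $S=\mathbb R^d$. Then $Hg_1$ is nonconstant and vanishes at infinity. Let $k$ be the rank of $H\mathcal A$, and choose $g_2,\dots,g_k$ so that $v$ has rank $k$. Then $v$ and $u$ are admissible.

By (2.1), $u$ is constant on classes. So $h\circ u\in\mathcal A$ for $h\in C_c(\mathbb R^k)$, and the functions $H(h\circ u)$ have rank at most $k$. By Theorem 4.1 their rank is exactly $k$, and (1) and (3) follow.

These functions are constant on leaves, by Lemma 5.1(3) and uniform approximation of $h$ by bounded analytic functions. On an open set, their differentials therefore span the same space as $du_1,\dots,du_k$. Since $H\mathcal A$ has rank $k$, every $g\in\mathcal A$ satisfies $dHg\wedge du_1\wedge\dots\wedge du_k=0$ on that set, and hence everywhere. So $Hg$ is constant on leaves.

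By Lemma 5.1(3), $H_sg$ is constant on leaves for $s>1$. Analyticity in $s$ extends this to all $s>0$. Letting $s\to0$ shows that $g$ is constant on leaves, which proves (2). □

## 6. Proof of Theorem 3.1.

Keep $u$, $v$ and $k$ as in Proposition 5.2. It remains to determine which leaves are bisimilar. We use different arguments on $\mathbb R^d$ and on a torus, both leading to the following lemma.

**Lemma 6.1.** *Let $\Pi$ be a partition of $S$ into compact, pairwise equidistant sets $\Pi(x)\ni x$. Suppose that*

- *(a) $\Pi(x)\subset[x]$ for all $x$;*
- *(b) $\langle x\rangle\subset\Pi(x)$ for all $x$;*
- *(c) $f(\Pi(x))=\Pi(f(x))$ for a dense set of $x$.*

*Then $\Pi(x)=[x]=\langle x\rangle$ for all $x$, and parts 1–3 of Theorem 3.1 hold.*

*Proof.* The set $\Pi(x)$ depends continuously on $x$, so (c) holds everywhere. By (2.1),
$$f(\Pi(x))\subset f([x])\subset\langle f(x)\rangle\subset\Pi(f(x))=f(\Pi(x)).$$
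Since $f$ is bijective, the three partitions coincide. This gives part 1. It also shows that $H\mathcal A\subset\mathcal A$ and, by (2.1), that every drift maps classes into classes.

Let $x\sim x'$, and let $g\in\mathcal A$ have compact support. By the Fourier representation, $H_sg(x)-H_sg(x')$ is holomorphic for $\operatorname{Re}s>0$ and bounded for $\operatorname{Re}s\ge1$. It vanishes at every positive integer. These zeros violate the Blaschke condition, so the function vanishes identically. Cutoffs depending on the distance to a fixed class belong to $\mathcal A$, and extend the conclusion to all $g\in\mathcal A$. This proves part 2.

By Corollary 2.3, bisimilarity at our noise level is contained in bisimilarity at any other. Our noise level was arbitrary, so part 3 follows. □

### 6.1. Euclidean Space.

Let $S=\mathbb R^d$. Over a small ball $B$ of good values, the regular leaves form finitely many smooth families, which we call *sheets*. A *chart* consists of such a ball and some of its sheets $L_1(t),\dots,L_n(t)$, with the property that $C(t)=\bigcup_jL_j(t)$ is exactly one class for every $t\in B$.

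For any two sheets, the set of $t$ at which they are bisimilar is closed, so its boundary is nowhere dense. The charts therefore cover a dense open set $X_0$. Let $n$ be the least number of sheets in a chart, and call a chart with $n$ sheets *minimal*.

The sets $f(L_j(t))$ are distinct components of $v^{-1}(t)$. Each is a union of leaves, because leaves are connected and $v$ is constant on them. Together with (2.1), this gives:
$$\text{for }x\in X_0,\quad f([x])\subset\langle f(x)\rangle\ \text{ and }f([x])\text{ is a union of at least }n\text{ leaves}.\tag{6.1}$$

**Lemma 6.2.** *In a minimal chart, the functions $G_j(t)$ and $b_j(t)$ of Lemma 5.1(2) are the same on all sheets.*

The idea is that a distant Gaussian sees mainly one sheet. Equivalent distant points on different leaves must see different sheets, and by (6.1) there are enough such points to see every sheet.

*Proof.* For $h\in C_c(B)$, the function equal to $h\circ u$ on the chart and zero elsewhere belongs to $\mathcal A$. Hence
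$$K(x,t)=\int_{C(t)}\vartheta(x-y)\,d\mu_t(y)$$
satisfies $K(x,\cdot)=K(x',\cdot)$ whenever $x\approx x'$. Put $\psi(t,\theta)=\max_{y\in C(t)}\theta\cdot y$. For fixed $t$,
$$-2\log K(x,t)=\operatorname{dist}(x,C(t))^2+O(\log(2+|x|))=|x|^2-2\psi(t,x)+O(\log(2+|x|)).\tag{6.2}$$
The lower bound on $K$ here comes from integrating within distance $(2+|x|)^{-1}$ of a nearest point.

*Step 1: Choosing a direction.* Fix $t_0\in B$. Call $\theta$ *simple* if $\theta\cdot y$ has a unique maximizer on $C(t_0)$ and this maximizer is nondegenerate. Almost every $\theta$ is simple, by Sard's theorem and the almost everywhere differentiability of $\psi(t_0,\cdot)$.

The analytic map $(y,\lambda)\mapsto Du(y)^{\mathsf T}\lambda$ takes each $L_j(t_0)\times\mathbb R^k$ onto $\mathbb R^d$, so it has rank $d$ on each. The pairs for which $y$ is a maximizer on all of $C(t_0)$ also map onto $\mathbb R^d$. They therefore have positive measure in some sheet, say the first. By Fubini's theorem we can choose $\lambda\ne0$ and $y_j\in L_j(t_0)$ such that:

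- every $\theta_j=Du(y_j)^{\mathsf T}\lambda$ is simple;
- $y_1$ maximizes $\theta_1\cdot y$ on $C(t_0)$;
- $\lambda$ is not a zero of any nonzero polynomial among $\lambda^{\mathsf T}(G_j-G_1)(t_0)\lambda$ and $\lambda\cdot(b_j-b_1)(t_0)$.

Scale $\lambda$ so that $|\theta_1|=1$. Since the maximizer is unique, $\psi(\cdot,\theta_1)$ is differentiable at $t_0$ with gradient $\lambda$.

*Step 2: Equivalent distant points.* Let $x\to\infty$ in $f(X_0)$ with $x/|x|\to\theta_1$. By (6.1) there are points $x_1,\dots,x_n\approx x$ on distinct leaves. By Lemma 5.1(1), we may move each $x_i$ within its leaf so that one of the chosen points, $y_{j(i)}$, is a point of $C(t_0)$ nearest to $x_i$. Pass to a subsequence on which each $j(i)$ is constant and each $x_i/|x_i|$ converges.

Fix $i$, write $j=j(i)$, and let $\theta'=\lim x_i/|x_i|$. By (6.2), $|x_i|/|x|\to1$ and $\psi(t,\theta')-\psi(t,\theta_1)$ is independent of $t$. The function $\psi(u(y),\theta')-\theta'\cdot y$ is nonnegative on the chart and vanishes at $y_j$. Differentiating gives $\theta'=\theta_j$. In particular, $y_j$ maximizes $\theta_j\cdot y$, and
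$$\lambda^{\mathsf T}G_j(t_0)\lambda=1=\lambda^{\mathsf T}G_1(t_0)\lambda.\tag{6.3}$$

*Step 3: The indices $j(i)$ are distinct.* With $j$ as above, consider $z=y_j+\nu$, where $\nu$ is normal at $y_j$, $|\nu|\to\infty$ and $\nu/|\nu|\to\theta_j$. For a normal vector $e$ at $y_j$, we have $e\cdot(y-y_j)=O(|e||y-y_j|^2)$ on $C(t_0)$. Since $\theta_j$ is simple, it follows that
$$|z-y|^2-|\nu|^2\asymp|\nu|\,|y-y_j|^2\qquad(y\in C(t_0)).\tag{6.4}$$
Let $\mathbb E$ denote expectation under the probability measure proportional to $\vartheta(z-y)\,d\mu_{t_0}(y)$ on $C(t_0)$. By (6.4), $\mathbb E|y-y_j|^q=O(|\nu|^{-q/2})$ for $q>0$.

Parametrize $C(t)$ smoothly by $Y(y,t)$, with $y\in C(t_0)$ and $Y(y,t_0)=y$. Let $a(y,t)$ be the density of $\mu_t$ in this parametrization. Then
$$\nabla_t\log K(z,t_0)=\mathbb EZ,\qquad Z=(\partial_tY)^{\mathsf T}(z-y)+\nabla_t\log a.$$
Since $Du\,\partial_tY=I$, we get
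$$\nabla_t\log K(z,t_0)=|z|\lambda+o(|z|).\tag{6.5}$$

The derivative of $\mathbb EZ$ with respect to $z$, in a unit direction $e$ normal at $y_j$, is
$$\mathbb E[(\partial_tY)^{\mathsf T}e]+\operatorname{Cov}(e\cdot y,Z).$$
The standard deviations of $e\cdot y$ and $Z$ are $O(|\nu|^{-1})$ and $O(|\nu|^{1/2})$, so the covariance tends to zero. The derivative thus converges to the linear isomorphism $Du(y_j)^{\mathsf T}\zeta\mapsto\zeta$.

If $j(i)=j(i')$, this convergence is uniform on the segment from $x_i$ to $x_{i'}$. But $\nabla_t\log K$ has the same value at both ends, so eventually $x_i=x_{i'}$, and $i=i'$. Thus every index $j$ occurs. By (6.3) and the choice of $\lambda$, $G_j(t_0)=G_1(t_0)$. As $t_0$ was arbitrary, $G_j=G_1$ on $B$.

*Step 4: The first-order coefficients.* Let $K_j$ be the contribution of sheet $j$ to $K$, and let $\mathcal L_j^*$ be the formal adjoint of $\mathcal L_j$. Integration by parts gives
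$$\sum_j\mathcal L_j^*K_j(z,t)=\int_{C(t)}(|z-y|^2-d)\,\vartheta(z-y)\,d\mu_t(y).$$
Take $z=x_i$ and $t=t_0$. By (6.4), the terms $K_j$ with $j\ne j(i)$, and their first two derivatives in $t$, are exponentially small relative to $K$. Also $\mathbb E|z-y|^2=|\nu|^2+O(1)$. With (6.2), this gives
$$\mathcal L_{j(i)}^*K/K=-2\log K+O(\log|x|).$$
The function $K(x_i,\cdot)$ is the same for all $i$. Subtracting, and using $G_j=G_1$, we obtain $\operatorname{div}_t((b_j-b_1)K)/K=O(\log|x|)$. By (6.5), $\lambda\cdot(b_j-b_1)(t_0)=0$. Hence $b_j(t_0)=b_1(t_0)$. □

*Proof of Theorem 3.1 on $\mathbb R^d$.* In a minimal chart, let $g$ be $h\circ u$ extended by zero, where $0\le h\in C_c^\infty(B)$ and $h\neq0$. By Lemma 6.2, all iterated Laplacians of $g$ belong to $\mathcal A$. If $x\approx x'$, then $H_sg(x)-H_sg(x')$ vanishes with all its derivatives at $s=1$, so it vanishes for all $s>0$.

As $s\to0$, $-2s\log H_sg(x)\to\operatorname{dist}(x,\{g>0\})^2$. Shrinking the support of $h$ to a point gives
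$$x\approx x'\ \Longrightarrow\ \operatorname{dist}(x,C(t))=\operatorname{dist}(x',C(t))\qquad(t\in B).\tag{6.6}$$

Fix $t_0\in B$. Almost every $x$ has a unique nearest point in $C(t_0)$. For such $x$, the function $t\mapsto\frac12\operatorname{dist}(x,C(t))^2$ is differentiable at $t_0$, with gradient $-\zeta$, say. Let $x'\approx x$ have a nearest point $y'\in C(t_0)$. By (6.6), the function $|x'-y|^2-\operatorname{dist}(x,C(u(y)))^2$ on the chart has a minimum at $y'$. Differentiating gives $x'=E_\zeta(y')$. So $\langle x\rangle\subset E_\zeta(C(t_0))$, a union of at most $n$ leaves.

The image under $f$ of any chart contains such an $x$. The argument for (6.1) then shows that the chart has at most $n$ sheets. So every chart is minimal, and (6.6) holds for all of them.

Now let $x\in X_0\cap f(X_0)$. By (6.1) and (6.6),
$$f([f^{-1}(x)])\subset\langle x\rangle\subset[x].$$
The first set is a union of at least $n$ leaves and the last of exactly $n$, so all three are equal. By (6.6), these classes are pairwise equidistant. Let $\Pi$ be the partition formed by their Hausdorff limits. In Lemma 6.1, condition (a) holds because $\sim$ is closed, (b) follows from (6.6) by taking limits, and (c) holds on $X_0\cap f(X_0)\cap f^{-1}(X_0)$. □

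### 6.2. Flat Tori.

A torus has no distant points, and we use differential algebra instead.

**Lemma 6.3.** *Let $S$ be a torus, $u:S\to\mathbb R^d$ admissible, and $B\subset u(S)$ a small ball of good values. Let $\varphi$ be an analytic local diffeomorphism from a ball $O\subset\mathbb R^d$ into $\mathbb R^d$. If $H\mu_t(x)=H\mu_t(\varphi(x))$ for all $x\in O$ and $t\in B$, then $\varphi$ is the restriction of an isometry.*

*Proof.* Write $\mu_t=\sum_{j=1}^n\alpha_j(t)\delta_{y_j(t)}$, where the $y_j$ are local inverses of $u$ and the $\alpha_j$ are positive and analytic. The hypothesis is the following identity between functions of $t$:
$$\sum_j\alpha_j\vartheta(y_j)\,e_x(y_j)=\sum_j\alpha_j\vartheta(y_j)\,e_{\varphi(x)}(y_j).\tag{6.7}$$

Let $\mathcal E$ be the field of meromorphic functions on the compact complex torus $\mathbb C^d/(\Lambda+\mathrm i\Lambda^*)$. It is finitely generated over $\mathbb C$ [16]. By (2.3), it contains $e_xe_{x'}/e_{x+x'}$ and the logarithmic derivatives of $e_x$.

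Work in the field of quotients of analytic functions $B\to\mathbb C$. Let $\mathbb K$ be the smallest subfield that is closed under differentiation and contains $\mathbb C$, the coordinates of the $y_j$, the functions $\alpha_j\vartheta(y_j)$, and $\mathcal E\circ y_j$ for each $j$. It is countably generated over $\mathbb C$.

We use a classical fact [15]. Nonzero elements $F_i$ with logarithmic derivatives in $\mathbb K$ are linearly independent over $\mathbb K$, provided no ratio of two of them lies in $\mathbb K$. To see this, write a shortest relation as $1+\sum_{i>1}c_iF_i/F_1=0$. Its derivatives are shorter relations, so each $c_iF_i/F_1$ is constant, a contradiction.

Group the terms of (6.7) according to whether their ratios lie in $\mathbb K$. The identity must hold within each group. All terms are positive, so the group containing $e_x(y_1)$ contains a term from the right side. Thus, for each $x\in O$, there is a $j$ with
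$$(x,\varphi(x))\in\Sigma_j:=\{(x,x')\in\mathbb R^{2d}:e_x(y_1)/e_{x'}(y_j)\in\mathbb K\}.$$
Each $\Sigma_j$ is an additive group.

We claim that $Z_j=\{p:(0,p)\in\Sigma_j\}$ is countable. Otherwise it contains an uncountable set that is linearly independent over $\mathbb Q$ modulo $\mathbb Q\Lambda$. By (2.3), distinct monomials in the corresponding $e_p$ transform by distinct characters of $\Lambda^*$. These $e_p$ are therefore algebraically independent over $\mathbb C$, and remain so after composition with the open map $y_j$. This contradicts the countable generation of $\mathbb K$.

Colour each $x\in O$ by an index $j$ as above. By van der Waerden's theorem, there is an $N$ such that every progression $x,x+w,\dots,x+Nw$ in $O$ contains a monochromatic progression of length three. Hence, for some integers $p,q$ with $1\le q\le p\le N-q$,
$$\varphi(x+(p-q)w)-2\varphi(x+pw)+\varphi(x+(p+q)w)\in\textstyle\bigcup_jZ_j.$$
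By Baire's theorem and analyticity, one of these second differences is constant on the convex set of allowed pairs $(x,w)$. Its second-order expansion at $w=0$ gives $D^2\varphi=0$. So $\varphi(x)=Qx+q_0$ with $Q$ invertible, and $H\mu_t\circ\varphi=H\mu_t$ on $\mathbb C^d$.

Fix $t$. For real $x$ and $w$ we have $|H\mu_t(x+\mathrm iw)|\le Ce^{|w|^2/2}$. For $m\in\Lambda^*$,
$$H\mu_t(\mathrm im)=e^{|m|^2/2}\sum_j\alpha_j\vartheta(y_j)e^{\mathrm im\cdot y_j}.$$
The $m$ for which every $e^{\mathrm im\cdot y_j}$ is within $\frac12$ of 1 form a Bohr set, which comes within a bounded distance of every point of $\mathbb R^d$. On this set $|m|^2\le|Qm|^2+O(1)$. So $|w|\le|Qw|$ for all $w$. The same holds for $Q^{-1}$, and $Q$ is orthogonal. □

*Proof of Theorem 3.1 on a torus.* The leaves are the cosets of a subtorus $T$. The image under $f$ of a regular leaf is a component of a fibre of $v$. It is a connected $T$-invariant manifold of dimension $\dim T$, hence a coset. By continuity, $f$ maps every coset onto a coset. So $f$, $u$, $v$ and $\mathcal A$ descend to $S/T$. Conditions (a)–(c) pull back from the quotient, and isometries of its covering space extend by the identity along $T$. We may therefore verify the conditions assuming $T=0$ and $k=d$.

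Let $\Gamma\supset\Lambda$ be the closed group of isometries of $\mathbb R^d$ that preserve every $g\in\mathcal A$. Let $\Pi$ be its orbit partition of $S$. The orbits are compact and equidistant, and (a) holds. Almost every class is finite, so $\Gamma$ is discrete. Almost every point then has trivial stabilizer, and its orbit in $S$ has exactly $[\Gamma:\Lambda]<\infty$ points.

Consider two local inverses $x(t)$ and $x'(t)$ of $v$ over a ball of good values. The condition $x(t)\approx x'(t)$ is analytic, so it holds either on a null set or everywhere. In the second case, Lemma 6.3 gives an isometry $\gamma$ with $x'(t)=\gamma x(t)$. For $g\in\mathcal A$ we then have $H(g\circ\gamma)=(Hg)\circ\gamma=Hg$ on an open set, and hence on $\mathbb R^d$. So $\gamma\in\Gamma$.

Thus $\langle x\rangle\subset\Pi(x)$ for almost every $x$. By (2.1), for almost every $x$,
$$f(\Pi(x))\subset f([x])\subset\Pi(f(x)).$$
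The outer sets have the same finite cardinality. This proves (c), and shows that $[x]=\Pi(x)$ almost everywhere.

For (b), take $y$ with trivial stabilizer and $[y]=\Pi(y)$. The functions $\max(\delta-\rho(\cdot,y),0)$ belong to $\mathcal A$. Normalized to have integral one, they converge weakly to the uniform measure on $\Pi(y)$ as $\delta\to0$. So $x\approx x'$ implies
$$\sum_{\gamma\in\Gamma}e^{-|y-\gamma x|^2/2}=\sum_{\gamma\in\Gamma}e^{-|y-\gamma x'|^2/2}$$
for almost every $y$. Gaussian convolution is injective on finite measures on $S$, so $\Pi(x)=\Pi(x')$. Lemma 6.1 now gives parts 1–3, and the identity $\Pi(x)=[x]$ gives part 4. □

## 7. The Size of Finite Approximations.

For $\Omega\subset S$, let $N_\Omega(\epsilon)$ be the least number of sets of $\rho$-diameter at most $\epsilon$ that cover $\Omega$.

**Theorem 7.1.** *Assume the hypotheses of Theorem 3.1, and that all drifts and rewards are locally Lipschitz. Let $k$ be the codimension given there, which is independent of $\sigma$ and $c$. The following hold as $\epsilon\to0$, with constants depending on the MDP, on $c$, and on $\Omega$ or $x_0$.*

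1. *For every compact $\Omega$ with nonempty interior, $N_\Omega(\epsilon)=\Theta(\epsilon^{-k})$.*
2. *For every $x_0\in S$, any finite MDP with a state within distance $\epsilon$ of $x_0$ has at least a constant times $\epsilon^{-k}$ states.*
3. *On a torus, there is a finite MDP with $O(\epsilon^{-k})$ states such that every state of $S$ is within $\epsilon$ of one of them.*
4. *On a torus, let $\tilde f_a:\mathbb R^d\to\mathbb R^d$ be lifts of the drifts. Then $d-k$ is the largest dimension of a linear subspace $V$ such that*
$$r_a(x+w)=r_a(x)\quad\text{and}\quad\tilde f_a(x+w)-\tilde f_a(x)\in V\qquad(a\in A,\ x\in\mathbb R^d,\ w\in V).$$

*Proof.* *Upper bounds.* Since $\rho\le1$, the distance $T_K(\rho)$ is at most the total variation distance. The fixed point equation therefore gives $\rho\le C\operatorname{dist}$ on compact sets. Fix $y$ on a regular leaf. By Lemma 5.1 and its proof, every leaf meeting $\Omega$ contains a point $E_\lambda(y)$ with $\lambda$ in a fixed bounded subset of $\mathbb R^k$. Leaves have $\rho$-diameter zero, so a grid in $\lambda$ gives $N_\Omega(\epsilon)=O(\epsilon^{-k})$. Theorem 2.2(3) then gives part 3.

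*Lower bounds.* The $\rho$-Lipschitz functions form a subalgebra of $\mathcal A$ that contains the constants, separates classes, and is closed under truncation. By the Stone–Weierstrass theorem, each $g_i$ of Proposition 5.2 is a bounded, locally uniform limit of such functions. Their images under $H$ converge together with their derivatives. So there are $\rho$-Lipschitz functions $g_i'$ such that $\Phi=(Hg'_1,\dots,Hg'_k)\circ f$ has rank $k$. The fixed point equation shows that $\Phi$ is $\rho$-Lipschitz.

Choose a small closed ball $O\subset\Omega$ on which $\Phi$ is a submersion. Any subset of $O$ of $\rho$-diameter at most $\delta$ has outer measure at most $C\delta^k$. This proves the lower bound in part 1.

Now let a finite MDP have state set $\hat S$ of size $N$, and a state within $\epsilon$ of $x_0$. The function $\rho(\cdot,\hat S)$ is 1-Lipschitz and vanishes on $\hat S$, so its mean under $P^a_{x_0}$ is at most $\epsilon/c$. By the volume bound, it exceeds a constant times $N^{-1/k}$ on half of $O$. The density of $P^a_{x_0}$ is bounded below on $O$, and part 2 follows.

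*The subspace.* Suppose $V$ satisfies the condition in part 4. By Corollary 2.3, each coset of the closure of its image in $S$ lies in one class. So $\dim V\le d-k$. Conversely, §6.2 shows that every class is a finite union of cosets of $T$. Each drift maps a coset into one class and hence, by connectedness, into one coset. So the tangent space of $T$ satisfies the condition. □

## 8. Conclusions.

Under (A1) and (A2), the possible shapes of bisimilarity classes are dictated by the geometry of the noise. The drifts and rewards only select among them. On a torus, every reduction of dimension is a linear projection, and what remains is a finite identification by rigid motions. For locally Lipschitz data, allowing an error $\epsilon$ in the bisimulation metric gives no further improvement in the exponent.

### 8.1. Related Work.

Bisimulation for MDPs [3] descends from lumpability [8] and probabilistic bisimulation [9]. The metric and its aggregation bound are due to Ferns, Panangaden and Precup [2]. That symmetries yield abstractions is well known; see [12] for continuous MDPs. Theorem 3.1(4) is a converse.

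Pola et al. [13] study bisimulation and model reduction for stochastic systems with linear dynamics and linear outputs. Horstmeyer and Atay [7] characterize smooth lumpings of deterministic vector fields. Chen, Clerc and Panangaden [1] compute bisimilarity for several examples based on one-dimensional Brownian motion, and find relations generated by reflections and translations.

The closest geometric work is that of Lytchak and Radeschi [10] and Mendes and Radeschi [11]. They relate equidistant partitions of spheres to polynomial algebras preserved by the Laplacian. In that theory, one starts from either equidistance or invariance under the Laplacian. Here neither is given: we know only that $\mathcal A$ is preserved by one Gaussian convolution composed with a nonlinear map. Sections 4 and 6 derive both properties from this. The focal-point argument in Lemma 5.1 follows ideas of Gromoll and Grove [4].

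### 8.2. Future Work.

We do not know whether analyticity in (A1) can be weakened to smoothness. Nor do we know whether the limit in (A2) can be dropped. That condition makes the classes compact, and so excludes unbounded irrelevant variables on $\mathbb R^d$. Products of a Euclidean space with a torus, and state-dependent or degenerate covariances, are also not covered.

Theorem 7.1 is asymptotic. A task may admit very small models at moderate accuracy even when $k=d$. A stable version of Theorem 4.1 could show when this is caused by an approximate symmetry.
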